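# Canonical graphons for all exchangeable graph models: consistency and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An exchangeable graph model (ExGM) determines its graphon only up to relabeling. Estimating the graphon as a function therefore requires a canonical representative, and the standard one exists only when degrees order the latent space. We remove this restriction and determine the cost of doing so. Every ExGM has a canonical graphon that can be estimated consistently in $L^2$ by reordering the vertices. However, every fixed choice of canonical graphons suffers arbitrarily slow convergence, even on Lipschitz graphons. We then construct a choice that depends on one random seed, shared by all models and sample sizes. Up to logarithms, its mean square error on $N$ vertices is $\sqrt{k/N}$ for $k$-block models and $N^{-1/2}$ for Lipschitz graphons. Neither rate can be improved by more than logarithmic factors.

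## 1 INTRODUCTION

Many different graphons generate the same exchangeable graph model. Most statistical theory therefore targets either the matrix of edge probabilities or the equivalence class of the graphon. Estimates of this kind carry arbitrary labels, so two of them cannot be subtracted or averaged until they have been matched.

Yang, Han, and Airoldi (2014) asked for more: one function attached to the model, and an estimator that converges to that function. They obtained this for continuous graphons with a strictly increasing degree function. They also pointed out that no suitable representative was known even for twin-free graphons. Their degree condition is still the standard one (Sogan and Rebafka, 2026), although it excludes every block model and every graphon of constant degree. Here we treat their problem for all graphons.

**Contributions.** First, we extend the degree-sorted representative to every ExGM, and give a vertex ordering that estimates it consistently. The graphon need only be measurable.

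Second, we show that no fixed choice of representatives admits any rate of convergence on Lipschitz graphons, even with constants that depend on the graphon.

Third, and mainly, we show that drawing the choice at random, once, restores polynomial rates. We find the optimal exponents for block models and for Lipschitz graphons. For block models, canonical labeling costs at most logarithmic factors. For Lipschitz graphons, it changes the exponent of the mean square error from $1$ to $1/2$. The upper bounds come from a stability theorem whose dependence on the number of blocks is only polylogarithmic.

**Outline.** Section 2 formulates the problem and Section 3 constructs the estimator. Section 4 states the theorems and derives the upper bounds. Section 5 concerns testing, and Section 6 reviews earlier work. The appendices contain the remaining proofs.

## 2 IDENTIFIABILITY WITHOUT DEGREE CONDITIONS

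### 2.1 Basic setup

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$. Put $P_{ij}=W(U_i,U_j)$ for $i\ne j$, and $P_{ii}=0$. We observe the symmetric matrix $A$ whose entries $A_{ij}\sim\mathrm{Ber}(P_{ij})$, $i\le j$, are conditionally independent. A matrix is identified with its step function on equal intervals.

We write $\|\cdot\|$ for $L^2$, Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_\square$ for the cut norm. For measure-preserving $\varphi$, the pull-back of $W$ is $W^\varphi(u,v)=W(\varphi(u),\varphi(v))$. Taking infima over measure-preserving bijections, set
$$\delta_2(W,W')=\inf_\varphi\|W^\varphi-W'\|,\qquad \delta_\square(W,W')=\inf_\varphi\|W^\varphi-W'\|_\square .$$
Graphons that generate the same ExGM are called *versions* of each other. We use the following standard facts.

- **(F1)** Both distances are pseudometrics, and both can equally be defined by an infimum over couplings. Each vanishes exactly on pairs of versions. Two graphons are versions if and only if they have a.e. equal pull-backs (Janson, 2013).
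- **(F2)** Almost surely, $\delta_\square(A,W)=O((\log N)^{-1/2})$. Also $\|A-P\|_\square\to0$ and $\delta_2(P,W)\to0$ in probability (Lovász, 2012, Chapter 10; Borgs et al., 2019).
- **(F3)** Graphs of growing order that converge to $W$ in $\delta_\square$ can be labeled so that they converge to $W$ in cut norm (Lovász, 2012, Theorem 11.59).

A *block model* $(Q,p)$ is a step graphon with symmetric matrix of values $Q\in[0,1]^{k\times k}$ and step lengths $p_1,\dots,p_k\ge0$. The class of these is $\mathcal B_k$; no balance or separation is assumed. For $0<\alpha\le1$, the class $\mathcal H(\alpha,M)$ consists of graphons with $|W(u,v)-W(u',v)|\le M|u-u'|^\alpha$. We put $\mathcal L=\mathcal H(1,1)$. Constants $c,C>0$ are absolute, except that they may depend on $\alpha,M$ in statements about $\mathcal H(\alpha,M)$.

### 2.2 Canonical forms

**Definition 1 (Canonical form)** *A canonical form $\mathcal C$ assigns to each graphon $W$ a version $\mathcal C(W)$ that depends only on the ExGM generated by $W$.*

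Thus $\mathcal C(W)$ is an identifiable parameter, and it determines the model.

**Definition 2 (Seeded canonical form)** *A seeded canonical form is a family $\mathcal C_\omega$ of canonical forms, indexed by a random seed $\omega$, such that $\omega\mapsto\mathcal C_\omega(W)$ is measurable for each $W$.*

The seed is independent of the data and known to the estimator. It can be drawn once and published, after which $\mathcal C_\omega$ is an ordinary canonical form. The form may not depend on $N$. The risk of a graphon-valued estimator $\hat W$ is
$$R_N(W)=\mathbb E\int_0^1\!\!\int_0^1\big(\hat W(u,v)-\mathcal C_\omega(W)(u,v)\big)^2\,du\,dv ,$$
where the expectation covers the graph and the seed, if there is one. This loss involves no minimization over relabelings.

## 3 THREE-STEP ESTIMATION OF ARBITRARY ExGMs

We describe a vertex by its connections to random *anchors*, an idea of Borgs, Chayes, and Lovász (2010). The description is random, but its law depends only on the model. We sample from this law with a common seed, so that similar models tend to receive similar descriptions.

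### 3.1 Sampling with a common seed

The next lemma is a sequential form of a known coupling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019; Li and Anantharam, 2019).

**Lemma 1** *Let $E_0,E_1,\dots$ be finite sets or Euclidean spaces. Consider laws $\nu$ on $\prod_tE_t$ whose marginals $\nu_{\le t}$ have positive continuous densities. From one uniform seed one can construct, for every such $\nu$, a sequence $Y(\nu)$ with law $\nu$. Its coordinates up to $t$ depend on $\nu$ only through $\nu_{\le t}$, and*
$$\mathbb P\{Y(\nu)\text{ and }Y(\nu')\text{ first differ at coordinate }t\}\le4\,\mathrm{TV}(\nu_{\le t},\nu'_{\le t}).$$

*Proof.* Let the seed encode independent unit-intensity Poisson processes on $E_t\times\mathbb R_+\times\mathbb R_+$. Call the three coordinates location, height and time. Given the past, let $Y_t$ be the location of the earliest point under the graph of the conditional density. This has the required law.

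Suppose the pasts agree and the two conditional laws are at total variation distance $d$. The earliest point under either graph lies under both with probability $(1-d)/(1+d)\ge1-2d$. By the triangle inequality, the mean of $d$ under $\nu_{\le t-1}$ is at most $2\,\mathrm{TV}(\nu_{\le t},\nu'_{\le t})$. ∎

### 3.2 Anchors, tags and layout

Fix a graphon $W$. Let the anchors $y=(y_1,y_2,\dots)$ and a further point $X$ be independent and uniform. The *tag* of $X$ is a sequence of conditionally independent bits
$$Z_i\sim\mathrm{Ber}\big(\tfrac14+\tfrac12W(X,y_i)\big).$$
Let $Z^j$ consist of the first $2^j-1$ bits. Strings of that length have *level* $j$. For a string $z$ of level $j$, define
$$a(z)=\mathbb P(Z^j=z\mid y)^{1/2},\qquad \pi_z=\text{law of }X\text{ given }y\text{ and }Z^j=z .$$
Note that $a(z)>0$. Let $z^-$ be the prefix of $z$ of level $j-1$. Put $d_z=\pi_z-\pi_{z^-}$, with $d_\emptyset=\pi_\emptyset$, and
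$$b(z,w)=a(z)a(w)\iint W(x,x')\,d_z(dx)\,d_w(dx').$$
Write $a_j$ for the restriction of $a$ to level $j$. The *description* of $W$ is $\Phi=(\Phi_t)_{t\ge0}$, where
$$\Phi_t=\Big((2^{-j/2}a_j)_{j\le t},\ \big(b(z,w)\big)_{z,w\text{ of level at most }t}\Big).$$
Pull-backs do not change the law of $\Phi$. By (F1), that law depends only on the ExGM.

A description can be laid out as a graphon. The numbers $a(z)^2$ specify the law of the tag. Apply Lemma 1 to this law, one level at a time, using the point $u\in[0,1]$ as the seed. This assigns a tag $Z(u)$ to $u$. Define
$$T_t(u,v)=\sum_{j,l\le t}\frac{b(Z^j(u),Z^l(v))}{a(Z^j(u))\,a(Z^l(v))}=\iint W\,d\pi_{Z^t(u)}\,d\pi_{Z^t(v)} .\tag{1}$$
The first expression shows that $T_t$ is a function of $\Phi_t$ alone.

**Lemma 2** *For almost every $y$, the $T_t$ converge in $L^2$ to a version $T$ of $W$, and $\|T-T_t\|^2=\|W\|^2-\|T_t\|^2$.*

*Proof.* Let $(X^*,Z^*)$ be a conditionally independent copy of $(X,Z)$. Given $y$, the sequence $(T_t)$ on $[0,1]^2$ has the law of the bounded martingale $\mathbb E[W(X,X^*)\mid y,Z^t,Z^{*t}]$.

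Expand $W=\sum_l\lambda_l\,\phi_l\otimes\phi_l$ over its nonzero eigenvalues. The strong law gives
$$\frac1m\sum_{i\le m}(2Z_i-\tfrac12)\,\phi_l(y_i)\longrightarrow\lambda_l\phi_l(X).$$
Hence $W(X,X^*)$ is a function of $(y,Z,Z^*)$, and it equals the martingale limit. For almost every $y$, the arrays $T(U_i,U_j)$ and $W(U_i,U_j)$, $i<j$, therefore have the same law. The norm identity follows from orthogonality of martingale increments. ∎

### 3.3 The procedure

Let $G_0,G_1,\dots$ be independent standard Gaussian vectors, independent of $y$. Let $\nu_W$ be the law of
$$Y_t=\Phi_t+2^{-t}G_t,\qquad t\ge0.\tag{2}$$
Each coordinate of $\Phi$ is the almost sure limit of the corresponding coordinate of $Y_t$.

To define $\mathcal C_\omega(W)$, draw $Y$ from $\nu_W$ by Lemma 1 with seed $\omega$, recover $\Phi$, and return its layout $T$. On the null set of seeds for which this fails to give a version, return a fixed version of the model. The result is a seeded canonical form. Our estimator is its plug-in.

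**Step 1: Probability matrix estimation.** Compute any symmetric estimate $\hat P\in[0,1]^{N\times N}$ of $P$.

**Step 2: Choice of description.** Regard $\hat P$ as a graphon. Draw $Y$ from $\nu_{\hat P}$ with the seed $\omega$, and recover $\Phi$.

**Step 3: Layout.** Return the limit of (1), which is $\hat W=\mathcal C_\omega(\hat P)$.

Steps 2 and 3 involve no tuning parameter and no knowledge of the model class.

## 4 CONSISTENCY AND RATES

Write $e_N^2=\mathbb E\|\hat P-P\|^2$ for the mean square error of Step 1, with both matrices regarded as step functions. Our main result is the following.

**Theorem 1 (Optimal rates)** *The estimator of Section 3.3 has the following properties.*

*(a) For every graphon $W$, if $e_N\to0$ then $R_N(W)\to0$.*

*(b) If $2\le k\le N$ and $W\in\mathcal B_k$, then $R_N(W)\le C(e_N+\sqrt{k/N})\log^7N$. With least squares in Step 1,*
$$\sup_{W\in\mathcal B_k}R_N(W)\le C\sqrt{k/N}\,\log^7N .$$

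*(c) If $W\in\mathcal H(\alpha,M)$, then $R_N(W)\le C(e_N+N^{-\alpha/2})\log^7N$. With least squares in Step 1,*
$$\sup_{W\in\mathcal L}R_N(W)\le CN^{-1/2}\log^8N .$$

*Conversely, every seeded canonical form and every sequence of estimators satisfy*
$$\sup_{W\in\mathcal B_k}R_N(W)\ge c\sqrt{k/N}\qquad(2\le k\le N),\tag{3}$$
$$\limsup_{N\to\infty}\ N^{1/2}(\log N)^3\sup_{W\in\mathcal L}R_N(W)=\infty.\tag{4}$$

For comparison, a Lipschitz graphon can be estimated up to relabeling with mean square error $O(\log N/N)$ (Klopp, Tsybakov, and Verzelen, 2017, Corollary 3.6). The lower bound (4) already holds on a two-parameter family of analytic graphons of rank two, so additional smoothness does not remove the loss.

The upper bounds rest on the next theorem. Define the pseudometric
$$\rho(W,W')=\big(\mathbb E_\omega\|\mathcal C_\omega(W)-\mathcal C_\omega(W')\|^2\big)^{1/2}.$$

**Theorem 2 (Stability)**

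*(a) For arbitrary graphons, $\delta_2(W_n,W)\to0$ implies $\rho(W_n,W)\to0$.*

*(b) Let $W=(Q,p)$ and $W'=(Q',p')$ have $k$ blocks, and let $0<\eta\le1/2$. If*
$$\sum_{x,x'}p_xp_{x'}(Q_{xx'}-Q'_{xx'})^2\le\eta^2\quad\text{and}\quad\sum_x\big(\sqrt{p_x}-\sqrt{p'_x}\big)^2\le\eta^2,$$
*then $\rho(W,W')^2\le C\eta\log^7(k/\eta)$.*

Two further theorems describe what is possible without a seed.

**Theorem 3 (Universal consistency)** *There exist a canonical form $\mathcal C$ and a vertex ordering $\hat\sigma=\hat\sigma(A)$ with the following properties.*

*(a) $\mathcal C(W)=W$ whenever $g(u)=\int_0^1W(u,v)\,dv$ is strictly increasing.*

*(b) For every graphon, $\|A^{\hat\sigma}-\mathcal C(W)\|_\square\to0$ almost surely.*

*(c) For every graphon, $e_N\to0$ implies $\mathbb E\|\hat P^{\hat\sigma}-\mathcal C(W)\|^2\to0$.*

Universal singular value thresholding (USVT) has $e_N\to0$ for every graphon (Chatterjee, 2015). Replacing degree sorting by $\hat\sigma$ thus makes the procedure of Yang et al. (2014) consistent for all ExGMs.

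**Theorem 4 (No rate without a seed)** *For every canonical form, every sequence of estimators and every positive sequence $r_N\to0$, some $W\in\mathcal L$ has $\limsup_NR_N(W)/r_N=\infty$.*

Theorem 2 is proved in Appendix A and Theorem 3 in Appendix B. Appendix C proves (4) and Theorem 4.

*Proof of Theorem 1, except (4).* We have $R_N(W)=\mathbb E\rho(\hat P,W)^2$ and $\rho\le1$. Part (a) follows from (F2) and Theorem 2(a).

An optimal coupling of two models in $\mathcal B_n$ represents both on $n^2$ blocks with common weights. Theorem 2(b), with $\eta=\delta_2(W,W')+1/n$, therefore gives
$$\rho(W,W')^2\le C\big(\delta_2(W,W')+1/n\big)\log^7n\qquad(W,W'\in\mathcal B_n,\ n\ge2).\tag{5}$$
The bound is trivial when $\eta>1/2$.

For (b), let $P^*$ be $P$ with its diagonal filled in from $Q$. Then $\|P-P^*\|\le N^{-1/2}$. Moreover, $P^*$ is a version of $(Q,\hat p)$, where $\hat p$ lists the empirical block proportions. These satisfy
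$$\mathbb E\sum_x(\sqrt{\hat p_x}-\sqrt{p_x})^2\le\mathbb E\sum_{x:p_x>0}\frac{(\hat p_x-p_x)^2}{p_x}\le\frac kN .$$
Apply (5) to $(\hat P,P^*)$. Apply Theorem 2(b) to $(P^*,W)$, with $\eta=\|\sqrt{\hat p}-\sqrt p\|+1/N$. The triangle inequality gives the first claim. Least squares has $e_N^2\le C(k^2/N^2+\log k/N)\le Ck/N$ (Gao, Lu, and Zhou, 2015), which gives the second.

For (c), let $W_n$ be the average of $W$ on the regular $n\times n$ grid, so that $\|W_n-W\|\le Cn^{-\alpha}$. By Theorem 2(a) and (5),
$$\rho(W_N,W)\le\sum_{i\ge0}\rho(W_{2^iN},W_{2^{i+1}N})\le CN^{-\alpha/2}\log^{7/2}N .$$
Also $\mathbb E\delta_2(P,W)^2\le CN^{-\alpha}$ (Klopp et al., 2017, Proposition 3.5). Applying (5) to $(\hat P,W_N)$ proves the first claim. On $\mathcal L$, least squares has $e_N^2\le C\log N/N$ (Gao et al., 2015), which proves the second.

For (3), use $\|\hat W-\mathcal C_\omega(W)\|\ge\delta_2(\hat W,W)$. Every estimator has $\sup_{\mathcal B_k}\mathbb E\delta_2(\hat W,W)^2\ge c\sqrt{k/N}$ (Klopp et al., 2017, Proposition 3.4). A seed does not help with this loss. Replacing $\hat W$ by a near-minimizer of $V\mapsto\mathbb E_\omega\delta_2(\hat W,V)^2$ removes the seed and costs at most a constant factor, by the triangle inequality. ∎

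**Remark 1** *USVT with a suitable threshold of order $\sqrt N$ has $e_N^2\le Ck/N$ on $\mathcal B_k$ (Xu, 2018). It therefore attains the rate in (b) without knowing $k$.*

**Remark 2** *Rates persist after the seed is fixed. Use only the first $2^{\lfloor\log_2N\rfloor}$ vertices, and sum the bound in (c) over dyadic sample sizes. For each $W\in\mathcal L$ and almost every $\omega$, the risk given $\omega$ is then $O(N^{-1/2}\log^{10}N)$. By Theorem 4, the exceptional set of seeds must depend on $W$.*

## 5 HYPOTHESIS TESTING

Theorem 3 makes the $L^2$ test of Yang et al. (2014) available for every null model $W_0$. Let $D=\|\hat P^{\hat\sigma}-\mathcal C(W_0)\|$, with $\hat P$ obtained by USVT. For $\beta\in(0,1)$, reject when $D$ exceeds its $(1-\beta)$-quantile under $W_0$.

The level is at most $\beta$, and the quantile tends to zero. Under any other ExGM,
$$D\longrightarrow\|\mathcal C(W)-\mathcal C(W_0)\|\ge\delta_2(W,W_0)>0$$
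in probability, so the power tends to one.

Subgraph counts also give consistent tests. The additional feature here is that the residual surface $\hat P^{\hat\sigma}-\mathcal C(W_0)$ itself converges to an identifiable function. So does the difference between estimates from two networks with no vertex correspondence.

## 6 DISCUSSION

Degree sorting goes back to Bickel and Chen (2009), and estimators were developed by Yang et al. (2014) and Chan and Airoldi (2014). Janson (2019) showed that some graphons have no version with a monotone degree function. His example has an absolutely continuous degree distribution, which is why Theorem 3(a) assumes strict monotonicity directly. Sogan and Rebafka (2026) replace degrees by rooted motif densities. These identify connectivity profiles for generic graphons of finite rank, but cannot separate points related by a symmetry.

For general graphons, Borgs et al. (2010) construct a canonical *ensemble* from random anchors, and Janson (2013) constructs a version that is unique up to isomorphism. Neither selects one function on $[0,1]^2$. Orbanz and Szegedy (2016) prove that a Borel selection exists, but do not estimate it. Statistical guarantees for general graphons have been stated modulo relabeling (Klopp et al., 2017; Borgs et al., 2021). We know of no earlier consistency theorem or rate for a canonical form defined on all ExGMs.

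Several ingredients of our proofs have earlier sources. Appendix B combines the successive approximation behind the Kuratowski–Ryll-Nardzewski selection theorem with the testing of closed sets, as in Dembo and Peres (1994). Coupling through observations with decreasing noise appears in Li and Anantharam (2019). Shared seeds are central to replicable learning (Impagliazzo et al., 2022). Topological obstructions to continuous canonicalization in finite dimensions were studied by Dym, Lawrence, and Siegel (2024). The main new ingredient is the description $\Phi$, which varies smoothly with the model and also controls the graphon laid out from it.

### 6.1 Concluding remarks

Estimating a graphon as a function requires no identifiability assumption. A fixed convention suffices for consistency. Rates over the Lipschitz class require a random convention, and a single one is nearly optimal for both block models and Lipschitz graphons.

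Our results are information-theoretic. We give no efficient algorithm, and $\mathcal C_\omega(W)$ need not be smooth when $W$ is. The lower bound (4) is proved along a subsequence of sample sizes. The exact logarithmic factors, and the optimal exponent on $\mathcal H(\alpha,M)$ for $\alpha<1$, remain open.

## A PROOF OF THEOREM 2

Primes refer to a second model. For any coupling of the two anchor sequences, (2) and the total variation bound for Gaussian shifts give
$$\mathrm{TV}(\nu_{\le t},\nu'_{\le t})\le\mathbb E\min\{1,\,2^t\|\Phi_t-\Phi'_t\|\}.\tag{6}$$

### A.1 Continuity

Choose versions with $\|W_n-W\|\to0$ and use common anchors. For fixed $t$, the coordinates of $\Phi_t$ are continuous functions of finitely many integrals of products of values of the graphon, and all denominators are bounded below. Hence $\Phi_t(W_n)\to\Phi_t(W)$ in probability.

Now pass to the common seed. By (6) and Lemma 1, $Y_t(W_n)=Y_t(W)$ with probability tending to one, for each $t$. A coordinate of $\Phi$ differs from the corresponding coordinate of $Y_t$ by a centered Gaussian of variance $4^{-t}$. Since $t$ is arbitrary, every coordinate of $\Phi(W_n)$ converges in probability under the common seed.

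By Lemma 1 and (1), $T_t\in L^2$ is a continuous function of $\Phi_t$. Thus $T_t(W_n)\to T_t(W)$ in probability. Since $\|W_n\|\to\|W\|$, the identity in Lemma 2 yields
$$\limsup_n\rho(W_n,W)^2\le4\,\mathbb E\|T-T_t\|^2 .$$
Letting $t\to\infty$ proves (a).

### A.2 Three estimates for block models

Passing through $(Q',p)$, we need only treat two cases: **(i)** $p=p'$, and **(ii)** $Q=Q'$. We regard $X$ and the anchors as block labels drawn from $p$. Put
$$L=\log(k/\eta),\qquad t_*=\lfloor\log_2(1/\eta)\rfloor,\qquad s_j=64L\,2^{-j}.$$
Then $t_*+1\le CL$. Let $f(x)=Q(x,\cdot)\in L^2(p)$, write $\pi f=\sum_x\pi(x)f(x)$, and set
$$\xi_j=\|f(X)-\pi_{Z^j}f\|_{L^2(p)}^2\le1,\qquad \xi_{-1}=1 .$$
For $z$ of level $j$, Jensen's inequality gives
$$\|d_zf\|^2\le\mathbb E[\xi_{j-1}\mid y,Z^j=z].\tag{7}$$

For fixed $y$ and $t$, let $V$ be the matrix with rows $a(z)d_z$, for $z$ of level at most $t$. On these levels, $b=VQV^{\mathsf T}$. Orthogonality of martingale increments shows that, for $h:[k]\to\mathbb R$,
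$$\|Vh\|^2=\mathbb E[(\pi_{Z^t}h)^2\mid y]\le\|h\|_{L^2(p)}^2.\tag{8}$$

**Lemma 3 (Tags locate rows)** *In any $k$-block model, $\mathbb E(\xi_j-s_j)_+\le\eta^4$ for all $j\ge-1$.*

*Proof.* For $j\le0$ we have $s_j\ge1$. Let $j\ge1$ and $m=2^j-1$. Draw $\tilde X$ from $\pi_{Z^j}$, conditionally independently of $X$. Write $q(x,z)$ for the joint law of $(X,Z^j)$ given $y$. Then
$$\mathbb P(X=x,\tilde X=x')=\mathbb E\sum_z\frac{q(x,z)q(x',z)}{a(z)^2}\le\mathbb E\sum_z\sqrt{q(x,z)q(x',z)} .$$
Two Bernoulli laws whose means differ by $\Delta/2$ have Hellinger affinity at most $1-\Delta^2/8$. The anchors are independent, so the last expression is at most
$$\sqrt{p_xp_{x'}}\,\exp\big(-m\|f(x)-f(x')\|^2/8\big).$$
Since $\sum_{x,x'}\sqrt{p_xp_{x'}}\le k$, Jensen's inequality gives
$$\mathbb E(\xi_j-s_j)_+\le\mathbb P\big(\|f(X)-f(\tilde X)\|^2>s_j\big)\le ke^{-ms_j/8}\le ke^{-4L}\le\eta^4 .\qquad∎$$

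**Lemma 4 (Descriptions vary smoothly)** *For $t\le t_*$, we have $\mathrm{TV}(\nu_{\le t},\nu'_{\le t})\le CL2^t\eta$.*

*Proof.* Fix the anchors and interpolate linearly between the two models, with parameter $r\in(0,1)$. Dots denote derivatives in $r$, and all quantities refer to the model at $r$.

Let $S_j$ be the derivative of the logarithm of the joint probability of $(X,Z^j)$ given $y$. Suppressing $y$, for $z$ of level $j$ we have
$$\dot a(z)=\tfrac12a(z)\,\mathbb E[S_j\mid z],\qquad \dot\pi_zf=\mathbb E\big[S_j\,(f(X)-\pi_zf)\mid z\big].$$
In $\dot\pi_zf$, only $\pi_z$ is differentiated. By (8),
$$\|\dot b\|\le\|\dot Q\|_{L^2(p\otimes p)}+2\Big(\sum_z\big\|\dot a(z)\,d_zf+a(z)(\dot\pi_z-\dot\pi_{z^-})f\big\|^2\Big)^{1/2},$$
where the term in $z^-$ is absent at level $0$. Conditional Cauchy–Schwarz and (7) now give
$$\|\dot\Phi_t\|^2\le C\|\dot Q\|_{L^2(p\otimes p)}^2+C\sum_{j\le t}\mathbb E\Big[\mathbb E[S_j^2\mid y,Z^j]\;\mathbb E[2^{-j}+\xi_j+\xi_{j-1}\mid y,Z^j]\;\Big|\;y\Big].\tag{9}$$

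*Case (i).* With $q_i=\frac14+\frac12Q(X,y_i)$,
$$S_j=\sum_{i<2^j}\frac{\dot Q(X,y_i)\,(Z_i-q_i)}{2q_i(1-q_i)} .$$
Given $(X,y)$, the terms are independent, centered, and bounded by $2|\dot Q(X,y_i)|$. Hence $|S_j|\le2/\eta$. Averaging also over the anchors, $\mathbb ES_j^2\le2^{j+2}\eta^2$. By Lemma 3, the $j$th summand in (9) has mean at most
$$(2^{-j}+s_j+s_{j-1})\,\mathbb ES_j^2+2\eta^4(2/\eta)^2\le CL\eta^2 .$$
Thus $\mathbb E\|\dot\Phi_t\|\le CL\eta$. Integrate over $r$ and apply (6) with common anchors.

*Case (ii).* Now $S_j=(p'_X-p_X)/((1-r)p_X+rp'_X)$, where $p,p'$ are the endpoints. For every fixed anchor sequence,
$$\mathbb E[S_j^2\mid y]\le\frac1{r(1-r)}\sum_{x:\,p_x+p'_x>0}\frac{(p_x-p'_x)^2}{p_x+p'_x}\le\frac{2\eta^2}{r(1-r)} .$$
Use $\xi_j\le1$ in (9) and integrate. This gives $\|\Phi_t-\Phi'_t\|\le C\sqrt L\,\eta$ whenever the first $2^t-1$ anchors agree. By subadditivity of squared Hellinger distance, these anchors can be coupled to agree except with probability at most $2^{t/2}\eta$. Apply (6). ∎

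**Lemma 5 (Equal observations give close graphons)** *Under the common seed, outside an event of probability at most $C\eta$, the following holds for all $t\le t_*$:*
$$Y_t=Y'_t\quad\Longrightarrow\quad\|T-T'\|^2\le CL^{9/2}2^{-t}.$$

*Proof.* Each of $Y,Y'$ has its prescribed law. After enlarging the probability space, we may therefore represent each in the form (2). We use nothing about the joint law of the two representations.

*The exceptional event.* By Lemma 3 and Markov's inequality, except with probability $C(t_*+1)\eta^2\le C\eta$, both models satisfy
$$\mathbb E[(\xi_j-s_j)_+\mid y]\le\eta^2\qquad(j\le t_*).\tag{10}$$

As the two anchor sequences vary, $a_j-a'_j$ ranges over a deterministic set of at most $k^{2^{j+1}}$ vectors. Normalize the nonzero ones, and regard them as unit vectors $e$ in the $a_j$-coordinates of $\Phi_t$. A Gaussian union bound gives
$$|\langle G_t,e\rangle|,\ |\langle G'_t,e\rangle|\le4\sqrt{2^jL}\quad\text{for all these }e,$$
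except with probability $4\eta^8$. The same argument applies to $b-b'$ on levels at most $t$, with $t$ in place of $j$. A union bound over $j\le t\le t_*$ costs at most $C\eta$.

Work outside these events and suppose $Y_t=Y'_t$. Then $\Phi_t-\Phi'_t=2^{-t}(G'_t-G_t)$. Taking inner products with the relevant unit vectors gives
$$\|a_j-a'_j\|\le C\sqrt L\,2^{j-t}\quad(j\le t),\qquad\|b-b'\|^2\le CL2^{-t}.\tag{11}$$
Total variation is at most the Euclidean distance between square roots of probabilities. So Lemma 1, applied to the tags, gives
$$\mathrm{Leb}\{u:Z^j(u)\ne Z'^j(u)\}\le4\sum_{i\le j}\|a_i-a'_i\|\le C\sqrt L\,2^{j-t}.\tag{12}$$

*Comparison of layouts.* For a vector $h$ indexed by strings of level at most $t$, put
$$(J_jh)(u)=h(Z^j(u))/a(Z^j(u)).$$
This maps the level-$j$ coordinates isometrically into $L^2[0,1]$ and annihilates the others. Hence $J=\sum_{j\le t}J_j$ has operator norm at most $\sqrt{t+1}$. Formula (1) says that $T_t=JbJ^*$. Since
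$$T_t-T'_t=(J-J')bJ^*+J'b(J-J')^*+J'(b-b')J'^*,$$
we obtain
$$\|T_t-T'_t\|\le2\sqrt{t+1}\sum_{j\le t}\|(J_j-J'_j)b\|+(t+1)\|b-b'\|.\tag{13}$$

We have $J_0=J'_0$. For $z$ of level $j\ge1$, let $\beta(z)=b(z,\cdot)/a(z)$. Then
$$\|(J_j-J'_j)b\|^2=\int_0^1\Big\|\beta(Z^j(u))-\frac{a(Z'^j(u))}{a'(Z'^j(u))}\,\beta(Z'^j(u))\Big\|^2du.\tag{14}$$
By (8) and (7), $\|\beta(z)\|^2\le\mathbb E[\xi_{j-1}\mid y,Z^j=z]$. Radial truncation writes $\beta=\beta^0+\beta^1$, with
$$\|\beta^0(z)\|^2\le s_{j-1},\qquad\|\beta^1(z)\|^2\le(\|\beta(z)\|^2-s_{j-1})_+ .$$

Each of the two terms involving $\beta^1$ in (14) has squared $L^2$ norm $\sum_za(z)^2\|\beta^1(z)\|^2$. This is at most $\eta^2$, by Jensen's inequality and (10). For the terms involving $\beta^0$, add and subtract $\beta^0(Z'^j(u))$. We find
$$\|(J_j-J'_j)b\|^2\le C\eta^2+Cs_{j-1}\big(\mathrm{Leb}\{Z^j\ne Z'^j\}+\|a_j-a'_j\|^2\big)\le CL^{3/2}2^{-t}.$$
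The last step uses (11), (12) and $\|a_j-a'_j\|\le\sqrt2$. Substituting in (13) gives $\|T_t-T'_t\|^2\le CL^{9/2}2^{-t}$.

Finally, $T_t$ arises from $T$ by replacing each of the two arguments of $Q$ by its posterior average. Doing this one argument at a time gives
$$\|T-T_t\|^2\le4\,\mathbb E[\xi_t\mid y]\le CL2^{-t},$$
by (10). The same bound holds for $T'$. ∎

### A.3 Conclusion

Let $\tau\le\infty$ be the first index at which $Y$ and $Y'$ differ. Lemmas 1 and 4 give $\mathbb P(\tau=t)\le CL2^t\eta$ for $t\le t_*$. Since $\|T-T'\|\le1$, Lemma 5 yields
$$\rho(W,W')^2\le C\eta+\mathbb P(\tau=0)+CL^{9/2}\Big(\sum_{t=1}^{t_*}2^{-t}\,\mathbb P(\tau=t)+2^{-t_*}\Big)\le CL^{13/2}\eta .$$
This proves (b). ∎

## B PROOF OF THEOREM 3

**Closed sets can be tested.** Let $F_1,F_2,\dots$ be $\delta_\square$-closed sets of models, and let $i(W)\le\infty$ be the first index with $W\in F_i$. Define
$$\hat i=N\wedge\min\{i:\delta_\square(A,F_i)\le(\log N)^{-1/3}\}.$$
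By (F2), almost surely each fixed $F_i$ eventually passes this test if $W\in F_i$, and eventually fails it otherwise. Hence $\hat i\to i(W)$ almost surely.

For a step graphon $B$, the set $\{W:\delta_2(B,W)\le r\}$ is $\delta_\square$-closed. To see this, take a convergent sequence in it, and choose versions with $\|W_n-W\|_\square\to0$. Choose relabelings $B_n$ of $B$ with $\|B_n-W_n\|\le r+1/n$. The $B_n$ have a bounded number of steps, so $\langle B_n,W_n-W\rangle\to0$. Weak convergence gives $\liminf\|W_n\|\ge\|W\|$. Expanding squares, we get $\limsup\|B_n-W\|\le r$.

**The canonical form.** Call a graphon a *template* if it is a rational-valued step function on equal intervals, with nondecreasing degree function. Templates are countable and $\delta_2$-dense. Enumerate them, and let $B_j$ be the first with $\delta_2(B_j,W)\le2^{-j}$.

For $l\ge1$, put $H_{l,l}=B_l$. For $j\ge l$, let $H_{l,j+1}$ be a relabeling of $B_{j+1}$ with
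$$\|H_{l,j+1}-H_{l,j}\|\le\delta_2(B_{j+1},B_j)+2^{-j}.$$
Fix this choice in advance for each $l$ and each finite list of templates $B_l,\dots,B_{j+1}$. Since $\delta_2(B_{j+1},B_j)\le2^{1-j}$, the sequence converges to a version $H_l$ of $W$, and $\|H_{l,j}-H_l\|\le6\cdot2^{-j}$.

Let $O_l$ be the set of models having a $\delta_\square$-open neighborhood in which any two templates differ by at most $1/l$ in cut norm. This set is open. Let $l(W)\le\infty$ be the first $l$ with $W\notin O_l$.

If $l(W)<\infty$, put $\mathcal C(W)=H_{l(W)}$. Otherwise, every sequence of templates converging to $W$ in $\delta_\square$ is Cauchy in cut norm. Such a sequence converges in cut norm to any of its weak limit points. The limit is a version of $W$ and does not depend on the sequence. Call it $\mathcal C(W)$.

**Part (a).** Let $g$ be strictly increasing. Take any templates $K_n$ and bijections $\varphi_n$ with $\|K_n^{\varphi_n}-W\|_\square\to0$. Their degree functions satisfy $\|g_n\circ\varphi_n-g\|_1\to0$. Monotone rearrangement contracts $L^1$, so $\|g_n-g\|_1\to0$, and therefore $\|g\circ\varphi_n-g\|_1\to0$.

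The distribution function of $g(U_1)$ is a continuous left inverse of $g$. Hence $\varphi_n$ tends to the identity in measure. Approximating $W$ by continuous functions gives $\|W^{\varphi_n}-W\|_1\to0$. Thus
$$\|K_n-W\|_\square=\|K_n^{\varphi_n}-W^{\varphi_n}\|_\square\to0 .$$
It follows that $l(W)=\infty$ and $\mathcal C(W)=W$.

**Part (b).** Testing closed sets gives estimates $\hat l$ and $\hat B_j$. Almost surely $\hat l\to l(W)$, and for each $j$ eventually $\hat B_j=B_j$. Let $\hat m$ be the largest $m\le N$ such that $\delta_2(\hat B_{j+1},\hat B_j)\le2^{1-j}$ for all $j<m$. Then $\hat m\to\infty$.

Put $l'=\hat l\wedge\hat m$, and build $\hat H=\hat H_{l',\hat m}$ from the estimated templates. If $l(W)<\infty$, then for each fixed $j\ge l(W)$ we eventually have $\|\hat H-\mathcal C(W)\|\le12\cdot2^{-j}$.

If $l(W)=\infty$, then $l'\to\infty$ and $\|\hat H-\hat B_{l'}\|\to0$. For each fixed $j$, eventually $\delta_2(\hat B_{l'},W)\le5\cdot2^{-j}$. So $\hat B_{l'}\to\mathcal C(W)$ in cut norm.

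In both cases, $\|\hat H-\mathcal C(W)\|_\square\to0$ almost surely. Choose $\hat\sigma$ to minimize $\|A^\sigma-\hat H\|_\square$. Part (b) follows from (F2) and (F3), applied to the version $\mathcal C(W)$.

**Part (c).** By (b) and (F2), $\hat P^{\hat\sigma}\to\mathcal C(W)$ in cut norm and $\|\hat P\|\to\|W\|$, both in probability. The first convergence implies $\langle\hat P^{\hat\sigma},\mathcal C(W)\rangle\to\|W\|^2$. Expand the square and use bounded convergence. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 A topological obstruction

Let $\ell_3,\ell_5$ be the Legendre polynomials of degrees $3$ and $5$, orthonormal for the uniform law on $[-1,1]$. For $\theta\in\mathbb R^2$ with $|\theta|\le1/10$, let $\mu_\theta$ have density
$$\tfrac12\big(1+\theta_1\ell_3(x)+\theta_2\ell_5(x)\big)\in[\tfrac14,\tfrac34]$$
on $[-1,1]$, and let $F_\theta$ be its distribution function. Each $\mu_\theta$ has mean $0$ and second moment $1/3$. Reflection takes $\mu_\theta$ to $\mu_{-\theta}$.

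**Lemma 6** *Let $\Theta=-\Theta$ be dense in the circle $|\theta|=\epsilon$, where $0<\epsilon\le1/10$, and let $0<w\le1$. For $\theta\in\Theta$, let $h_\theta\in L^2[0,1]$ have law $w\mu_\theta+(1-w)\delta_0$, and put $K_\theta=h_\theta\otimes h_\theta$. Suppose that $K_\theta=K_{-\theta}$, and that $\inf_\Theta|\langle h_\theta,h_0\rangle|>0$ for some $h_0\in L^2$. Then $\theta\mapsto K_\theta$ is not uniformly continuous.*

*Proof.* Otherwise $\tilde h_\theta=K_\theta h_0/\langle K_\theta h_0,h_0\rangle^{1/2}$ is uniformly continuous and even in $\theta$. It equals $\kappa(\theta)h_\theta$ for a sign $\kappa(\theta)$. Since $\ell_3,\ell_5$ are odd,
$$\Big(\int\ell_3(\tilde h_\theta),\ \int\ell_5(\tilde h_\theta)\Big)=w\,\kappa(\theta)\,\theta .$$
The left side is uniformly continuous. So $\kappa$ is uniformly continuous on a dense subset of a circle, and hence constant. The left side is then both even and odd in $\theta$, yet nonzero. ∎

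We will also use a consequence of (F1). Pull-backs preserve the nonzero eigenvalues of a kernel, their multiplicities, and the laws of the corresponding eigenfunctions. These are therefore shared by all versions of $W$. The same holds after subtracting a constant from each version.

### C.2 Proof of (4)

Consider $W_\theta=\frac12+\frac14F_\theta^{-1}\otimes F_\theta^{-1}\in\mathcal L$. The graphons $W_\theta$ and $W_{-\theta}$ are versions of each other. For every seed,
$$\Gamma_\theta:=\mathcal C_\omega(W_\theta)=\tfrac12+\tfrac14h_\theta\otimes h_\theta,\qquad\Gamma_\theta=\Gamma_{-\theta},$$
for some $h_\theta$ with law $\mu_\theta$.

Suppose that (4) fails, so that $\sup_{\mathcal L}R_N\le KN^{-1/2}\log^{-3}N$ for some $K$ and all $N\ge2$. The graph is generated from $N$ independent draws from $\mu_\theta$, by a mechanism that does not depend on $\theta$. Since $\chi^2(\mu_\theta,\mu_{\theta'})\le2|\theta-\theta'|^2$, Pinsker's inequality bounds the total variation between the two graph laws by $\sqrt N|\theta-\theta'|$.

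For $|\theta-\theta'|\le d\le1/10$, take $N=\lfloor1/(4d^2)\rfloor$. The total variation is then at most $1/2$. The two-point bound, applied for each seed and then averaged, gives
$$\mathbb E_\omega\|\Gamma_\theta-\Gamma_{\theta'}\|^2\le4\big(R_N(W_\theta)+R_N(W_{\theta'})\big)\le CKd\log^{-3}(1/d).\tag{15}$$

Let $\epsilon\le1/100$. Take nested sets $\Theta_j$ of $2^j$ equally spaced points on the circle $|\theta|=\epsilon$, with $\Theta_0=\{\theta_0\}$. Put $D_0=\|\Gamma_{\theta_0}-\Gamma_0\|$. For $j\ge1$, let $D_j$ be the largest value of $\|\Gamma_\theta-\Gamma_{\theta'}\|$ over neighbors in $\Theta_j$. Summing (15) over neighbors gives $\mathbb ED_j^2\le CK\epsilon(j+1)^{-3}$. Therefore
$$\mathbb E\sum_{j\ge0}D_j\le C\sqrt{K\epsilon}.$$

For small enough $\epsilon$, some seed has $\sum_jD_j\le1/100$. For that seed, dyadic chaining shows that $\Gamma_\theta$ is uniformly continuous on $\Theta=\bigcup_j\Theta_j$, and that $\|\Gamma_\theta-\Gamma_0\|\le1/100$ there. Since
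$$16\|\Gamma_\theta-\Gamma_0\|^2=\tfrac29-2\langle h_\theta,h_0\rangle^2,$$
we get $\langle h_\theta,h_0\rangle^2\ge1/10$. This contradicts Lemma 6 with $w=1$. ∎

### C.3 Proof of Theorem 4

Suppose that $\sup_NR_N(W)/r_N<\infty$ for every $W\in\mathcal L$. Give $\mathcal L$ the supremum metric, under which it is complete. The map $m_N(W)=\mathbb E_W\hat W_N\in L^2$ is continuous, because it is a finite sum over graphs with continuous weights. The closed sets
$$\big\{W:\ \|m_N(W)-m_{N'}(W)\|\le K(\sqrt{r_N}+\sqrt{r_{N'}})\text{ for all }N,N'\big\},\qquad K=1,2,\dots,$$
cover $\mathcal L$. By Baire's theorem, one of them contains an open ball, centered at some $W^*$. On this ball $m_N\to\mathcal C$ uniformly, so $\mathcal C$ is continuous there.

We now place the obstruction inside this ball. For small $w>0$, the graphon
$$\bar W(u,v)=(1-w)\,W^*(u\vee w,\,v\vee w)+w/2$$
lies in the ball. It has Lipschitz constant at most $1-w$ and values in $[w/2,1-w/2]$. Its rows are identical for $u\le w$.

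Let $\psi(x)=2\,\mathrm{dist}(x,\mathbb Z)$, and define
$$\zeta_\theta(u)=F_\theta^{-1}\big(\psi(u/w+F_\theta(0)/2)\big)\,\mathbf 1_{\{u\le w\}} .$$
This function vanishes at $u=w$, is $(8/w)$-Lipschitz, and has law $w\mu_\theta+(1-w)\delta_0$. It depends continuously on $\theta$ in supremum norm. For small $\gamma>0$, all the graphons
$$W_\theta=\bar W+\gamma\,\zeta_\theta\otimes\zeta_\theta,\qquad|\theta|\le1/10,$$
lie in the ball. The pairs $(U_1\vee w,-\zeta_\theta(U_1))$ and $(U_1\vee w,\zeta_{-\theta}(U_1))$ have the same law. Hence $W_\theta$ and $W_{-\theta}$ are versions.

Since $\zeta_\theta$ has mean zero and is supported on $[0,w]$, the operator $\bar W$ annihilates it. Choose $\gamma$ so that $\gamma w/3$ is not an eigenvalue of $\bar W$. It is then a simple eigenvalue of every $W_\theta$, separated from the rest of the spectrum by a gap that does not depend on $\theta$.

The corresponding eigenprojection of $\mathcal C(W_\theta)$ is $(3/w)\,h_\theta\otimes h_\theta$, where $h_\theta$ has the law of $\zeta_\theta$. This projection is even in $\theta$. It is also continuous in $\theta$, by the spectral gap and the continuity of $\mathcal C$. In particular, $\langle h_\theta,h_0\rangle^2$ is bounded away from zero on a small circle around $\theta=0$. This contradicts Lemma 6. ∎
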